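# Narrowing the duality gap of Celis–Dennis–Tapia type problems at a rate independent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic function of $n$ variables under $m$ quadratic constraints; the Celis–Dennis–Tapia (CDT) problem is the case $m=2$. We ask how fast the duality gap shrinks when the Lagrange multipliers are replaced by sums of squares, that is, along the orders $k$ of Lasserre's hierarchy.

For convex constraints with a bounded feasible set and a Slater point, we prove that the gap at order $k\ge2$ is at most $Cm^{28}k^{-2}$ times the range of the objective, where $C$ is an absolute constant. Neither the dimension nor the conditioning of the data enters. For every $m\ge3$ the rate $k^{-2}$ is optimal.

We also treat nonconvex constraints that include the unit ball, with data of norm at most one. If relaxing the constraints by $\varepsilon$ lowers the optimal value by at most $\kappa\varepsilon^\alpha$, the gap is $O(\kappa\min\{m^{24}k^{-2},\,k^{-1/3}\sqrt{\log 2m}\}^\alpha)$. If such a problem has a unique minimizer satisfying a strong second-order condition and a growth condition with modulus $\mu$, the gap vanishes at order $c(\mu)\log^{3/2}(2m)$ in every dimension.

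**Key words.** CDT problem, quadratically constrained quadratic programming, duality gap, SDP relaxation, sums of squares, convergence rate

**AMS subject classifications.** 90C20, 90C22, 90C23, 90C26

## 1. Introduction

We study the problem

$$
(QP)\qquad \text{minimize } q_0(d)\quad\text{subject to } q_i(d)\le0,\quad i=1,\dots,m,
$$

where $d\in\mathcal R^n$ and

$$
q_i(d)=d^TQ_id+2b_i^Td+c_i,\qquad M_i:=\begin{bmatrix}c_i&b_i^T\\ b_i&Q_i\end{bmatrix}.
$$

Its feasible set is denoted by $\Omega$. When $m=2$ and $q_1(d)=\|d\|^2-1$, this is the extended CDT problem. If also $Q_2\succeq0$, it is the classical problem of Celis, Dennis, and Tapia [13].

The CDT problem can have a positive duality gap, and Ai and Zhang [1] characterized when it does. Bienstock [9] showed that it is nevertheless solvable in polynomial time. Much work has gone into narrowing the gap by redundant constraints, including second-order-cone (SOC) constraints [11], Kronecker products [2], and Lorentz separability [12].

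Our starting point is the paper of Yuan, Wang, Ai, and Shuai [29]. They proved that, under the Slater condition, a positive gap forces the SDP relaxation to have a unique solution, which is a mixture of two points. Splitting by a hyperplane and adding SOC constraints narrows the gap precisely when the hyperplane strictly separates these points. In the plane, one split closes the gap of the classical problem. Their work leaves open how much of the gap redundant constraints of a given complexity can remove when $n$ is large.

A systematic supply of such constraints is obtained by multiplying each $q_i$ by squares. Put

$$
\mathcal M_k:=\Big\{\sigma_0-\sum_{i=1}^m\sigma_iq_i\ \Big|\ \sigma_i\text{ sums of squares},\ \deg\sigma_0\le2k,\ \deg\sigma_i\le2k-2\ (i\ge1)\Big\},
$$

$$
v_k:=\sup\{\gamma\mid q_0-\gamma\in\mathcal M_k\}.
$$

Then $v_1$ is the Lagrangian dual value, and $v_k$ is the value of Lasserre's SDP relaxation of order $k$ [18].

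Convergence rates for $v_k$ were obtained by Nie and Schweighofer [22] and by Baldi and Mourrain [3], and have been sharpened in the recent preprints [27, 30]. These results concern a fixed system of constraints, and their constants may depend on that system and on $n$. For the sphere and the ball, the $O(k^{-2})$ bounds of Fang and Fawzi [14] and of Slot [24] also have constants that grow with $n$. Nie [21] proved finite convergence under the standard optimality conditions; see [31] for quantitative work on the order. Guarantees that are free of $n$ are known for low-order methods over ellipsoids [20, 28, 32], but they are fixed approximation ratios.

We show that the dimension can be removed from both the convergence rate and the order of exactness.

- **Convex constraints** (Theorem 4.1). If $\Omega$ is bounded and has a Slater point, then for $k\ge2$,
$$
v(QP)-v_k\le\frac{Cm^{28}}{k^2}\Big(\max_\Omega q_0-\min_\Omega q_0\Big).
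$$
Thus one fixed order removes all but a prescribed fraction of the objective range from the gap of every classical CDT problem with a Slater point. For each $m\ge3$ the exponent $2$ is optimal, already when $n=3$ (Theorem 4.3).

- **General constraints** (Theorem 3.6). For normalized problems on the unit ball, the gap is bounded in terms of $k$, $m$, and the Hölder constants of the optimal value under relaxation of the constraints. One of the two bounds depends only logarithmically on $m$.

- **Exactness** (Theorem 5.2). For normalized problems with a unique nondegenerate minimizer, the gap is zero at an order that depends only on a nondegeneracy modulus and, polylogarithmically, on $m$.

To our knowledge, no bounds of these kinds that are independent of $n$ were known, even for the CDT problem. We have not optimized the power of $m$, and we do not know whether $k^{-2}$ is optimal for $m=2$. The results concern the strength of a single convex relaxation. They are not meant to compete with [9] in running time.

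The proof extends the cutting rule of [29]. The segment joining the two optimal points spans the range of the covariance matrix of the relaxed solution. We likewise cut across directions of large covariance, but we use a polynomial partition of unity instead of a hyperplane. Such a *soft cut* is available inside the relaxation and uses up some of its order. If no direction dominates the covariance, the relaxed solution can be rounded. Otherwise a cut increases a bounded potential, which is defined on the $(m+1)$-dimensional space of multipliers and so does not involve $n$.

Several ingredients are borrowed. Rounding by repeated conditioning or reweighting goes back to [4, 5, 6]; see also [15]. Polynomial kernels with resolution $1/k$ underlie [14, 24]. Barvinok and Rudelson [8] showed that a system of quadratic equations is solvable when its matrices are spread out. Our rounding lemma is a variant of their principle, and its use of mutually orthogonal vectors follows an idea of Li and Poon [19]. The lower bound uses polynomial inequalities in the manner of Stengle [25].

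Section 2 introduces soft cuts. Section 3 proves the general bounds. Section 4 treats convex constraints and sharpness, and Section 5 treats exactness.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, $|B|:=(B^2)^{1/2}$, and $A\bullet B:=\operatorname{tr}AB$. We write $r:=m+1$ and $\mathcal S:=\{S\succeq0\mid \operatorname{tr}S\le1\}$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2. Preliminaries and soft cuts

**Definition 2.1.** The problem $(QP)$ is *normalized* if $\Omega\ne\emptyset$, $q_1(d)=\|d\|^2-1$, and $\|M_i\|\le1$ for $i=0,\dots,m$. It has *Property $\mathcal E(\kappa,\alpha)$*, where $\kappa\ge1$ and $0<\alpha\le1$, if for every $\varepsilon\in[0,1]$,

$$
q_i(d)\le\varepsilon\ \ (i=1,\dots,m)\quad\Longrightarrow\quad q_0(d)\ge v(QP)-\kappa\varepsilon^\alpha .
$$

*Note 2.1.* Every normalized problem has Property $\mathcal E(\kappa,\alpha)$ for some $\kappa$ and $\alpha$. Indeed, the relaxed optimal value is a semialgebraic function of $\varepsilon$, and it is continuous at $0$ by compactness.

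In the rest of this section and in Section 3, $(QP)$ is normalized. Let $\mathcal L_k$ be the set of linear functionals $L$ on polynomials of degree at most $2k$ such that $L(1)=1$ and $L\ge0$ on $\mathcal M_k$.

**Proposition 2.2** (Josz and Henrion [17]). *Because a ball constraint is present, $v_k=\min\{L(q_0)\mid L\in\mathcal L_k\}$.*

The *mean* of $L\in\mathcal L_k$ is $z:=L(d)$, and its *covariance* is $S:=L((d-z)(d-z)^T)$. We have

$$
\|z\|\le1,\qquad S\in\mathcal S,\qquad L(q_i)=q_i(z)+Q_i\bullet S,\qquad |L(q_0)|\le2. \tag{2.1}
$$

In particular, $v(QP)-v_k\le4$.

We use the Markov–Lukács theorem [26]. A polynomial of degree at most $2e$ that is nonnegative on $[-1,1]$ equals $s_0+(1-t^2)s_1$, where $s_0$ and $s_1$ are sums of squares of degrees at most $2e$ and $2e-2$. If $\|a\|=1$, then $1-(a^Td)^2\in\mathcal M_1$. So substituting $t=a^Td$ in such a polynomial gives an element of $\mathcal M_e$.

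**Lemma 2.3.** *There is an absolute constant $C_0\ge40$ with the following property. For every integer $N\ge C_0$ there are polynomials $p_0,\dots,p_N$ of degree at most $N$ and real numbers $t_0,\dots,t_N$ such that, for $|t|\le1$,*

$$
\Big|\sum_lp_l(t)^2-1\Big|\le N^{-9},\qquad \sum_lp_l(t)^2(t-t_l)^2\le\frac{C_0}{N^2}.
$$

*Proof.* Fix a nonzero function $\psi\in C^\infty(\mathcal R)$ supported in $[0,1]$. Let $\omega_j$ be proportional to $\psi(j/N)$, with $\sum_j\omega_j^2=2$. Write $t=2\cos\theta$ and $u(t):=(\omega_j\cos j\theta)_{j=0}^N$. The entries of $u$ are polynomials in $t$ of degree at most $N$, and

$$
\|u(t)\|^2=1+\tfrac12\sum_j\omega_j^2\cos2j\theta .
$$

For $|t|\le1$ we have $|1-e^{2i\theta}|\ge\sqrt3$. Ten summations by parts show that the last sum is $O(N^{-10})$.

Let $J$ be the adjacency matrix of the path on $\{0,\dots,N\}$. The $j$th entry of $Ju-tu$ is

$$
(\omega_{j-1}-\omega_j)\cos(j-1)\theta+(\omega_{j+1}-\omega_j)\cos(j+1)\theta=O(N^{-3/2}).
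$$

Hence $\|Ju-tu\|^2=O(N^{-2})$. Take the $t_l$ to be the eigenvalues of $J$, and the $p_l$ to be the coordinates of $u$ in a corresponding orthonormal eigenbasis. ∎

**Proposition 2.4** (soft cut). *Let $N\ge C_0$, $k\ge N+1$, $\eta:=N^{-9}$, and $\|a\|=1$. Let $L\in\mathcal L_k$ have covariance $S$. Then there are finitely many $L_l\in\mathcal L_{k-N}$, with covariances $S_l$, and probabilities $\pi_l$ such that $\bar S:=\sum_l\pi_lS_l$ satisfies*

$$
\sum_l\pi_lL_l(q_0)\le L(q_0)+8\eta,\qquad \bar S\preceq(1+4\eta)S,\qquad a^T\bar Sa\le\frac{2C_0}{N^2}.
$$

*Proof.* Substitute $t=a^Td$ in Lemma 2.3 and put $W:=\sum_lp_l^2$. Define

$$
\pi_l:=\frac{L(p_l^2)}{L(W)},\qquad L_l(f):=\frac{L(p_l^2f)}{L(p_l^2)} .
$$

Indices with $L(p_l^2)=0$ are discarded. For them $L(p_l^2\|d\|^2)=0$, so $L(p_l^2f)=0$ for every quadratic $f$. Thus $L_l\in\mathcal L_{k-N}$, and $\sum_l\pi_lL_l(f)=L(Wf)/L(W)$ for every quadratic $f$.

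By the Markov–Lukács theorem, for every affine function $\ell$,

$$
(1-\eta)L(\ell^2)\le L(W\ell^2)\le(1+\eta)L(\ell^2). \tag{2.2}
$$

Diagonalizing $M_0$ gives $|L((W-1)q_0)|\le\eta L(1+\|d\|^2)\le2\eta$. Together with $|L(W)-1|\le\eta$ and $|L(q_0)|\le2$, this proves the first inequality.

If $z$ is the mean of $L$, then $S_l\preceq L_l((d-z)(d-z)^T)$. So (2.2) gives $\bar S\preceq\frac{1+\eta}{1-\eta}S\preceq(1+4\eta)S$.

Finally, $a^TS_la\le L_l((t-t_l)^2)$. Hence $a^T\bar Sa\le C_0N^{-2}/L(W)\le 2C_0N^{-2}$. ∎

## 3. Narrowing the gap of a normalized problem

The following property says that a relaxed solution can either be rounded or be improved by a soft cut, at a gain proportional to the order used.

**Definition 3.1.** Let $0<\varepsilon\le1\le T$. The problem has *Property $\mathcal P(\varepsilon,T)$* if there is a convex function $\Psi:\mathcal S\to[0,1]$ such that

$$
\Psi(S)\ge\Psi(S/c)-(c-1)\qquad(S\in\mathcal S,\ c\ge1), \tag{3.1}
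$$

and every $L\in\mathcal L_1$, with covariance $S$, satisfies at least one of the following.

1. There is $d\in\mathcal R^n$ with $|q_i(d)-L(q_i)|\le\varepsilon$ for $i=0,\dots,m$.
2. There are a unit vector $a$ and an integer $N$, with $\max\{C_0,T^{1/5},\varepsilon^{-1/4}\}\le N\le T$, such that
$$
0\preceq S'\preceq S,\quad a^TS'a\le2C_0/N^2\quad\Longrightarrow\quad\Psi(S')\ge\Psi(S)+N/T .
$$

Fix $\varepsilon\in(0,1]$. For $y=(y_0,\dots,y_m)\in\mathcal R^r$ and $S\succeq0$, put

$$
Q(y):=\sum_{i=0}^my_iQ_i,\qquad B(y):=S^{1/2}Q(y)S^{1/2},\qquad H_S(y):=\|B(y)\|_*+\varepsilon\|y\|.
$$

We have $\|Q(y)\|\le\sqrt r\|y\|$. So for $S\in\mathcal S$, the function $H_S$ is a norm with $\varepsilon\|y\|\le H_S(y)\le2r\|y\|$. Moreover,

$$
\|B(y)\|_*=\max\{Q(y)\bullet Y\mid -S\preceq Y\preceq S\},
$$

so $H_S(y)$ is concave and nondecreasing in $S$. The number

$$
\beta(S):=\max\{\|B(y)\|\mid H_S(y)\le1\}
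$$

measures how far a single direction dominates.

Let $L$ have mean $z$ and covariance $S$, and write $B_i:=S^{1/2}Q_iS^{1/2}$. By (2.1),

$$
q_i(z+S^{1/2}\xi)-L(q_i)=\ell_i(\xi)+\xi^TB_i\xi-\operatorname{tr}B_i,\qquad \ell_i(\xi):=2(Q_iz+b_i)^TS^{1/2}\xi. \tag{3.2}
$$

We also need Bárány's colorful Carathéodory theorem [7]. If a point of $\mathcal R^r$ lies in the convex hull of each of $r+1$ sets, then it lies in the convex hull of $r+1$ points chosen one from each set.

**Lemma 3.2.** *If $\beta(S)\le1/(6r^3)$, then alternative 1 of Definition 3.1 holds.*

*Proof.* Put $\Phi(\xi):=(\xi^TB_i\xi)_{i=0}^m$ and $\tau:=(\operatorname{tr}B_i)_{i=0}^m$. Let $V\subseteq\mathcal R^n$ be a subspace of codimension $c\le2r^3$, with orthogonal projector $P$. For every symmetric matrix $B$,

$$
|\operatorname{tr}(B-PBP)|\le c\|B\|,\qquad \|B-PBP\|_*\le2c\|B\|.
$$

Consider the compact convex set

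$$
\{(B_i\bullet Y)_{i=0}^m+e\mid 0\preceq Y\preceq2P,\ \|e\|\le\varepsilon\}.
$$

Its support function at $y$ is

$$
\operatorname{tr}PB(y)P+\|PB(y)P\|_*+\varepsilon\|y\|\ \ge\ y^T\tau+H_S(y)-3c\|B(y)\|\ \ge\ y^T\tau .
$$

So the set contains $\tau$. By Carathéodory's theorem for cones, there are $\xi_1,\dots,\xi_r\in V$ and $e$ with $\|e\|\le\varepsilon$ such that

$$
\tau=\frac1r\sum_{s=1}^r\big(\Phi(\xi_s)+e\big). \tag{3.3}
$$

We apply (3.3) in $r+1$ rounds. In each round, $V$ consists of the vectors $\xi$ such that $\ell_i(\xi)=0$ and $\xi^TB_i\xi'=0$ for all $i$ and all vectors $\xi'$ selected in earlier rounds. Its codimension is at most $r+r^3\le2r^3$.

By Bárány's theorem we can take one vector $\xi^{(j)}$ from each round $j$, and convex weights $w_j$, so that

$$
\tau=\sum_jw_j\big(\Phi(\xi^{(j)})+e^{(j)}\big).
$$

Put $\xi:=\sum_j\sqrt{w_j}\,\xi^{(j)}$. All cross terms vanish, so $\|\Phi(\xi)-\tau\|\le\varepsilon$. Also $\ell_i(\xi)=0$ for all $i$. The claim follows from (3.2). ∎

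**Lemma 3.3.** *For every $\varepsilon\in(0,1]$, Property $\mathcal P(\varepsilon,Cr^{12}\varepsilon^{-1/2})$ holds.*

*Proof.* We proceed in four steps.

*Step 1. The potential.* Let $\operatorname{vol}(y_1,\dots,y_j)$ be the $j$-dimensional volume of the parallelepiped spanned by the vectors $y_1,\dots,y_j\in\mathcal R^r$. For $j=1,\dots,r$ define

$$
g_j(S):=\max\{\operatorname{vol}(y_1,\dots,y_j)^{1/j}\mid H_S(y_s)\le1,\ s=1,\dots,j\},
$$

$$
\Psi(S):=\frac1r\sum_{j=1}^r\big(\varepsilon g_j(S)\big)^{1/4}.
$$

Since $1/(2r)\le g_j\le1/\varepsilon$, the function $\Psi$ takes values in $[0,1]$.

Each $g_j^{1/4}$ is a supremum of nonnegative multiples of functions $\prod_sH_S(y_s)^{-1/(4j)}$. These are log-convex and nonincreasing in $S$. Hence $\Psi$ is convex, and every $g_j$ is nonincreasing in $S$. For $c\ge1$ we have $H_S\le cH_{S/c}$. So $\Psi(S)\ge c^{-1/4}\Psi(S/c)$, which gives (3.1).

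Szász's inequality [16] states that the $j$th power of the determinant of a positive semidefinite matrix of order $j+1$ is at most the product of its principal minors of order $j$. Applied to Gram matrices, it gives

$$
g_1\ge g_2\ge\dots\ge g_r. \tag{3.4}
$$

By Lemma 3.2 it remains to prove alternative 2 when $\beta:=\beta(S)>1/(6r^3)$. From now on $g_j:=g_j(S)$.

*Step 2. A short multiplier with a large eigenvalue.* For each $j$, let $y_{j1},\dots,y_{jj}$ attain $g_j$, and let $P_j$ be the orthogonal projector onto their span. Put $P_0:=0$, and note that $P_r=I$. Choose $y$ with $H_S(y)\le1$ and $\|B(y)\|=\beta$.

Replacing one vector $y_{js}$ by $y$ cannot increase the volume. Therefore $P_jy$ is a combination of the $y_{js}$ with coefficients in $[-1,1]$. Appending $y$ to these vectors and using (3.4), we also get

$$
\|y-P_jy\|\le g_{j+1}^{j+1}/g_j^j\le g_{j+1}\qquad(1\le j<r).
$$

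In addition, $\|y\|\le g_1$. Since $y=\sum_j(P_j-P_{j-1})y$, there is an index $j$ for which $w:=(P_j-P_{j-1})y$ satisfies

$$
b:=\|B(w)\|\ge\beta/r,\qquad \|w\|\le2g_j. \tag{3.5}
$$

The vector $w$ is a combination, with coefficients in $[-1,1]$, of at most $2r$ vectors $y_{j's}$ with $j'\in\{j-1,j\}$.

*Step 3. The cutting direction.* Put

$$
\theta:=\frac{b}{3\sqrt r\,\|w\|}\ge\frac1{36\,r^{9/2}g_j}.
$$

Let $\Pi$ be the spectral projector of $S$ for the eigenvalues that are at least $\theta$. Then

$$
\|(I-\Pi)B(w)(I-\Pi)\|\le\theta\|Q(w)\|\le b/3 .
$$

The remaining part of $B(w)$ equals $B(w)\Pi+\Pi B(w)(I-\Pi)$, and its norm is at most $2\|B(w)\Pi\|$. So there is a unit vector $u$ in the range of $\Pi$ with $\|B(w)u\|\ge b/3$. Let $a$ be the unit vector along $S^{-1/2}u$, where the inverse is taken on the range of $S$. Then $a^TSa\ge\theta$.

Suppose that $0\preceq S'\preceq S$ and $a^TS'a\le\theta/36$. Write $S'=S^{1/2}DS^{1/2}$ with $0\preceq D\preceq I$. Then

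$$
\|Du\|^2\le u^TDu=\frac{a^TS'a}{a^TSa}\le\frac1{36}.
$$

Hence $\tilde u:=(I-D)u$ satisfies $\|B(w)\tilde u\|\ge b/6$. By Step 2, one of the vectors $y'=y_{j's}$, with $j'\le j$, has

$$
\|B(y')\tilde u\|\ge\frac{b}{12r}\ge\frac{\beta}{12r^2}.
$$

We have $I-D\succeq(I-D)^2\succeq\tilde u\tilde u^T$. Since $\|B(y')\|\le\beta$, we also have $|B(y')|\succeq B(y')^2/\beta$. Therefore

$$
\begin{aligned}
H_{S'}(y')&=\|D^{1/2}B(y')D^{1/2}\|_*+\varepsilon\|y'\|\ \le\ D\bullet|B(y')|+\varepsilon\|y'\|\\
&\le H_S(y')-\tilde u^T|B(y')|\tilde u\ \le\ 1-\frac{\beta}{144r^4}\ \le\ 1-\delta,
\end{aligned}
$$

where $\delta:=1/(864r^7)$. Lengthening $y'$ by the factor $(1-\delta)^{-1}$ shows that

$$
g_{j'}(S')^{1/4}\ge\Big(1+\frac{\delta}{4r}\Big)g_{j'}^{1/4}.
$$

Put $s:=(\varepsilon g_j)^{1/4}$. Since $g_{j'}\ge g_j$ and no other term of $\Psi$ decreases, we obtain

$$
\Psi(S')\ge\Psi(S)+\frac{s}{3456\,r^9}. \tag{3.6}
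$$

*Step 4. The order used.* For a large absolute constant $C_1$, take

$$
N:=\lceil C_1r^3s\,\varepsilon^{-1/2}\rceil,\qquad T:=6912\,C_1r^{12}\varepsilon^{-1/2}.
$$

Because $(\varepsilon/2r)^{1/4}\le s\le1$, we have $\max\{C_0,T^{1/5},\varepsilon^{-1/4}\}\le N\le T$. Because $1/g_j=\varepsilon/s^4\ge\varepsilon/s^2$, we have $2C_0/N^2\le\theta/36$. Finally, $N\le2C_1r^3s\,\varepsilon^{-1/2}$, so the gain in (3.6) is at least $N/T$. ∎

A simpler potential gives a much better dependence on $m$ and a worse dependence on $\varepsilon$.

**Lemma 3.4.** *For every $\varepsilon\in(0,1]$, Property $\mathcal P(\varepsilon,C\log^{3/2}(2r)\,\varepsilon^{-3})$ holds.*

*Proof.* Take $\Psi(S):=1-\operatorname{tr}S$, which satisfies (3.1). Put $\theta:=c_*\varepsilon^2/\log(2r)$, where $c_*>0$ is a small absolute constant.

Suppose that $\|S\|\le\theta$, and let $\xi$ in (3.2) be a standard Gaussian vector. Then $\ell_i(\xi)$ has variance at most $8\theta$. Moreover, $\|B_i\|\le\theta$ and $\operatorname{tr}B_i^2\le\|B_i\|\|B_i\|_*\le\theta$. The Hanson–Wright inequality [23] gives

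$$
\Pr\big(|\xi^TB_i\xi-\operatorname{tr}B_i|>\varepsilon/2\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{\varepsilon^2}{\operatorname{tr}B_i^2},\frac{\varepsilon}{\|B_i\|}\Big\}\Big)\le2e^{-\varepsilon^2/(C\theta)}.
$$

A bound of the same form holds for $\Pr(|\ell_i(\xi)|>\varepsilon/2)$. If $c_*$ is small, the union bound over $i$ gives alternative 1.

Otherwise let $a$ be a top unit eigenvector of $S$. For a large absolute constant $C_1$, put $N:=\lceil C_1\theta^{-1/2}\rceil$ and $T:=4C_1\theta^{-3/2}$. The required inequalities for $N$ hold, and $2C_0/N^2\le\theta/2$. For $S'$ as in alternative 2,

$$
\operatorname{tr}(S-S')\ge a^T(S-S')a\ge\theta/2\ge N/T. \qquad ∎
$$

The next lemma shows that a gap at one order forces twice that gap at a somewhat lower order.

**Lemma 3.5.** *Suppose that Properties $\mathcal E(\kappa,\alpha)$ and $\mathcal P(\varepsilon,T)$ hold. Let $\gamma\ge6\kappa\varepsilon^\alpha$, $K:=\lceil7T\rceil$, and $k\ge K+1$. If $v_k\le v(QP)-\gamma$, then $v_{k-K}\le v(QP)-2\gamma$.*

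*Proof.* Choose $L^0\in\mathcal L_k$ with $L^0(q_0)\le v(QP)-\gamma$. For a functional $L$ with covariance $S$, put

$$
\Theta(L):=\Psi(S)-2L(q_0)/\gamma .
$$

Suppose that $\Theta(L)\ge\Theta(L^0)$. Since $0\le\Psi\le1$, this implies $L(q_0)\le v(QP)-\gamma/2$. If alternative 1 held for $L$, we would obtain a point $d$ with $q_i(d)\le\varepsilon$ for all $i\ge1$ and

$$
q_0(d)\le v(QP)-\gamma/2+\varepsilon<v(QP)-\kappa\varepsilon^\alpha .
$$

This contradicts Property $\mathcal E(\kappa,\alpha)$. So alternative 2 holds, with some $a$ and $N$.

Apply Proposition 2.4 to $L$, and take $S':=\bar S/(1+4\eta)$. Convexity and (3.1) give

$$
\sum_l\pi_l\Psi(S_l)\ge\Psi(\bar S)\ge\Psi(S')-4\eta\ge\Psi(S)+N/T-4\eta .
$$

Since $\gamma\ge\varepsilon\ge N^{-4}$, $N\ge40$, and $T\le N^5$, we have

$$
4\eta+16\eta/\gamma\le20N^{-5}\le N/(2T).
$$

Hence some $L_l$ satisfies $\Theta(L_l)\ge\Theta(L)+N/(2T)$. Its order is $N$ less than that of $L$.

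Start from $L^0$ and repeat this step until the sum of the numbers $N$ first reaches $6T$. The sum is then at most $7T$, so every application of Proposition 2.4 is legitimate. The final functional $L$ has order at least $k-K$ and satisfies $\Theta(L)\ge\Theta(L^0)+3$. Therefore $L(q_0)\le L^0(q_0)-\gamma$. ∎

**Theorem 3.6.** *Suppose that $(QP)$ is normalized and has Property $\mathcal E(\kappa,\alpha)$. Then, for all $k\ge1$ and in every dimension,*

$$
v(QP)-v_k\le C\kappa\,\min\Big\{\frac{m^{24}}{k^2},\ \frac{\sqrt{\log2m}}{k^{1/3}}\Big\}^{\alpha}.
$$

*Proof.* By Lemmas 3.3 and 3.4, Property $\mathcal P(\varepsilon,A\varepsilon^{-e})$ holds for all $\varepsilon\in(0,1]$ with either of the pairs

$$
(A,e)=(Cr^{12},\tfrac12),\qquad (A,e)=(C\log^{3/2}(2r),3).
$$

Assume that $\gamma_0:=v(QP)-v_k>0$. Put $\gamma_j:=2^j\gamma_0$ and $\varepsilon_j:=(\gamma_j/6\kappa)^{1/\alpha}$. Then $\varepsilon_j\ge2^j\varepsilon_0$, and $\varepsilon_j<1$ as long as $\gamma_j\le4$.

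Applying Lemma 3.5 successively to all the $\gamma_j\le4$ lowers the order by at most

$$
\sum_{j\ge0}8A\varepsilon_j^{-e}<28A\varepsilon_0^{-e}.
$$

If $k\ge29A\varepsilon_0^{-e}$, we therefore reach an order at least $1$ at which the gap exceeds $4$. This is impossible. Hence $\varepsilon_0<(29A/k)^{1/e}$. Since $\gamma_0=6\kappa\varepsilon_0^\alpha$ and $r\le2m$, the theorem follows. ∎

## 4. The sharp rate for convex constraints

For convex constraints, the normalization and the constants $\kappa$ and $\alpha$ can be removed from the statement. We use the analytic center, as in the Dikin ellipsoid bounds of [32], and check that the enclosing ball has a certificate of degree four.

**Theorem 4.1.** *Suppose that $Q_1,\dots,Q_m\succeq0$, that $\Omega$ is bounded, and that the Slater condition holds. Then, for every quadratic $q_0$ and every $k\ge2$,*

$$
v(QP)-v_k\le\frac{Cm^{28}}{k^2}\Big(\max_\Omega q_0-\min_\Omega q_0\Big).
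$$

*Proof.* Affine changes of variables and positive rescalings of the constraints do not affect $v_k$. Move a maximizer of $\sum_{i\ge1}\log(-q_i)$ to the origin, and rescale so that $c_i=-1$ for $i\ge1$. Stationarity gives $\sum_{i\ge1}b_i=0$. Put

$$
G:=\sum_{i\ge1}(Q_i+4b_ib_i^T).
$$

A null vector of $G$ would span a line in $\Omega$, so $G\succ0$. After a linear change of variables, $G=m^2I$.

The affine functions $\ell_i:=1-2b_i^Td=-q_i+d^TQ_id$ lie in $\mathcal M_1$ and sum to $m$. Hence $m-\ell_i\in\mathcal M_1$, and

$$
m\,\ell_i(m-\ell_i)=\ell_i^2(m-\ell_i)+(m-\ell_i)^2\ell_i\in\mathcal M_2 .
$$

It follows that

$$
m^2(1-\|d\|^2)=\sum_{i\ge1}\big(\ell_i(m-\ell_i)-q_i\big)\in\mathcal M_2 .
$$

So the unit ball constraint is redundant. Moreover, $v_k$ is at least the order-$(k-1)$ value of the problem with that constraint added.

For $i\ge1$ we have $\|Q_i\|\le m^2$ and $2\|b_i\|\le m$. Thus $\Omega$ contains the ball of radius $1/(2m)$ about the origin. The theorem is trivial for constant $q_0$, so we may assume that $q_0(0)=0$ and that the range of $q_0$ on $\Omega$ is $1$. Then $|q_0|\le1$ on that ball, which gives $\|Q_0\|\le4m^2$ and $\|b_0\|\le m$.

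Divide $q_0,\dots,q_m$ by $\Lambda:=5m^2$ and add the unit ball constraint. The result is a normalized problem with $m+1$ convex constraints, each of which is at most $-1/\Lambda$ at the origin.

If all these constraints are at most $\varepsilon\le1$ at $d$, then $d/(1+\Lambda\varepsilon)$ is feasible by convexity. Also $\|d\|\le\sqrt2$, and the gradient of the new objective has norm at most $2\sqrt3$ on the ball of radius $\sqrt2$. The objective values at the two points therefore differ by at most $5\Lambda\varepsilon$. So Property $\mathcal E(5\Lambda,1)$ holds.

Theorem 3.6 now bounds the original gap by $C\Lambda^2(m+1)^{24}/(k-1)^2$. ∎

The feasible set of the relaxation does not depend on $q_0$, so the theorem also approximates the lifted convex hull. Write $X(d):=(1,d^T)^T(1,d^T)$, and put

$$
\mathcal K:=\operatorname{conv}\{X(d)\mid d\in\Omega\},\qquad \mathcal K_k:=\{L(X(d))\mid L\in\mathcal L_k\}.
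$$

The set $\mathcal K_k$ is described by an SDP of size $m\,n^{O(k)}$ for $n\ge2$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, for $k\ge2$,*

$$
\mathcal K\subseteq\mathcal K_k\subseteq\mathcal K+Cm^{28}k^{-2}(\mathcal K-\mathcal K).
$$

*Proof.* The first inclusion is clear. For $X\in\mathcal K_k$ and any $M_0$ we have $M_0\bullet X\ge v_k$. By Theorem 4.1, this is at least the minimum of $M_0\bullet Y$ over the compact convex set on the right. ∎

We now show that $k^{-2}$ cannot be improved. For $d=(t,z)\in\mathcal R^2\times\mathcal R$ and $a_i:=(\cos\frac{i\pi}3,\sin\frac{i\pi}3)^T$, consider

$$
q_0=1-z^2-\tfrac78\|t\|^2,\qquad q_i=z^2+\tfrac12\big(\|t\|^2+(a_i^Tt)^2\big)-1\quad(i=1,2,3). \tag{4.1}
$$

The constraints define three ellipsoids. Since $\max_i(a_i^Tt)^2\ge\frac34\|t\|^2$, we have $\min_\Omega q_0=0$. Also $\max_\Omega q_0=1$. Repeating a constraint gives an instance for each $m\ge3$.

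**Theorem 4.3.** *For (4.1) there is $c>0$ such that $v(QP)-v_k\ge c/k^2$ for all $k\ge1$. This remains true if products of the constraints are allowed in the certificate.*

*Proof.* Suppose that $0\le\gamma\le k^{-2}$ and

$$
q_0+\gamma=\sum_{I\subseteq\{1,2,3\}}\sigma_I\prod_{i\in I}(-q_i), \tag{4.2}
$$

where the $\sigma_I$ are nonnegative polynomials of degree at most $2k$. We use two classical inequalities [10]. By Bernstein's inequality, a trigonometric polynomial $f$ of degree $2k$ satisfies $\max|f'|\le2k\max|f|$. By Chebyshev's inequality, a polynomial of degree $2k$ bounded by $1$ on $[-1,1]$ is bounded by $\cosh(2k\operatorname{arccosh}R)$ on $[-R,R]$.

Let $E:=\{z^2+2\|t\|^2\le1\}$. Each point of $E$ lies on a curve $(t,z)=(e\sin\theta,\cos\theta)$ with $\|e\|^2\le1/2$. On this curve, $-q_i\ge\frac12\sin^2\theta$ and $q_0\le\sin^2\theta$. For $I\ne\emptyset$, (4.2) therefore gives

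$$
\sigma_I\le Ck^{2|I|-2}\qquad\text{whenever }|\sin\theta|\ge1/(8k).
$$

Every $\theta$ is within $1/(4k)$ of such a value. By Bernstein's inequality, the bound holds on all of $E$ with the constant doubled. By Chebyshev's inequality on lines through the origin,

$$
\sigma_I\le Ck^{2|I|-2}\quad\text{on }(1+k^{-2})E. \tag{4.3}
$$

Let $0<\delta\le1$ and $\rho:=\delta/k$. Consider the points $d_j:=\big(\rho e_j,\sqrt{1-3\rho^2/4}\big)$, $j=1,2$, where $e_1,e_2$ are the coordinate vectors of $\mathcal R^2$. For $i=1,2,3$,

$$
q_0(d_j)=-\rho^2/8,\qquad q_i(d_1)+q_i(d_2)=0,\qquad |q_i(d_j)|\le\rho^2/4 .
$$

In the coordinates $(\sqrt2\,t,z)$, the two points are at distance $2\rho$ on a sphere about the origin whose radius lies between $1$ and $1+k^{-2}$. Bernstein's inequality on a great circle, together with (4.3), gives

$$
|\sigma_{\{i\}}(d_1)-\sigma_{\{i\}}(d_2)|\le C\delta .
$$

By (4.3), each term of (4.2) with $|I|\ge2$ has absolute value at most $C\delta^2\rho^2$ at these points. Adding the values of (4.2) at $d_1$ and $d_2$, we obtain

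$$
2\gamma-\rho^2/4\ge-C\delta\rho^2 .
$$

For a small absolute constant $\delta$, this gives $\gamma\ge\delta^2/(16k^2)$. ∎

## 5. Exact relaxation for nondegenerate problems

Theorem 4.3 shows that the gap need not vanish at any order. We now give a condition under which it vanishes at an order independent of $n$. The constraints may be nonconvex.

**Definition 5.1.** Let $0<\mu\le1$. A normalized problem has *Property $\mathcal N(\mu)$* if it has a global minimizer $d^*$, with KKT multipliers $y_1,\dots,y_m\ge0$, such that $\sum_iy_i\le1/\mu$ and the following hold.

1. The matrix $H:=Q_0+\sum_iy_iQ_i$ satisfies
$$
H+\mu^{-1}\sum_iy_i\nabla q_i(d^*)\nabla q_i(d^*)^T\succeq\mu I .
$$
2. Whenever $\|d\|^2\le2$,
$$
q_0(d)+\mu^{-1}\max\{0,q_1(d),\dots,q_m(d)\}\ge v(QP)+\mu\|d-d^*\|^2 .
$$

*Note 5.1.* Suppose that the minimizer $d^*$ is unique and is a KKT point. Suppose also that $H$ is positive definite on $\{\delta\mid\nabla q_i(d^*)^T\delta=0\text{ whenever }y_i>0\}$. Then Property $\mathcal N(\mu)$ holds for small $\mu$.

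Indeed, condition 1 follows from Finsler's lemma. Condition 2 holds near $d^*$ because $-q_i+2\max\{0,q_i\}=|q_i|$, and $|q_i|$ exceeds any fixed multiple of $q_i^2$ near $d^*$ when $y_i>0$. Away from $d^*$ it follows from uniqueness and compactness. The matrix $H$ itself may be indefinite, as it is at the minimizer of a CDT problem with a positive duality gap.

**Theorem 5.2.** *For each $\mu\in(0,1]$ there is a constant $c(\mu)$ with the following property. If $(QP)$ is normalized and has Property $\mathcal N(\mu)$, and $k\ge c(\mu)\log^{3/2}(2m)$, then*

$$
q_0-v(QP)-\tfrac\mu4\|d-d^*\|^2\in\mathcal M_k .
$$

*In particular, $v_k=v(QP)$, and every optimal $L\in\mathcal L_k$ has mean $d^*$ and covariance zero.*

*Proof.* Put $f:=q_0-v(QP)$, $\delta:=d-d^*$, and $\rho:=\|\delta\|^2$. Write $f_1\unrhd f_2$ if $f_1-f_2\in\mathcal M_k$ for an order $k\le c(\mu)\log^{3/2}(2m)$. The constant $c(\mu)$ will be enlarged finitely many times. This relation is preserved under multiplication by a sum of squares whose degree depends only on $\mu$.

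We have

$$
4-\rho=2(1-\|d\|^2)+2(1-\|d^*\|^2)+\|d+d^*\|^2\in\mathcal M_1 .
$$

By the Markov–Lukács theorem, $s(\rho)\unrhd0$ for every polynomial $s$ that is nonnegative on $[0,4]$ and whose degree depends only on $\mu$.

*A global estimate.* By condition 2, the problem with objective $(f-\mu\rho)/5$ has optimal value $0$ and Property $\mathcal E(1/\mu,1)$. It is also normalized. So for any $\varepsilon>0$ that depends only on $\mu$, Theorem 3.6 gives

$$
f\unrhd\mu\rho-\varepsilon. \tag{5.1}
$$

*A local estimate.* The KKT conditions give $f=\delta^TH\delta-\sum_iy_iq_i$. Fix $i$ with $y_i>0$, and write

$$
g:=-q_i=-(e+h),\qquad e:=\nabla q_i(d^*)^T\delta,\qquad h:=\delta^TQ_i\delta .
$$

Both $8\rho-e^2$ and $\rho^2-h^2=(\rho-h)(\rho+h)$ are sums of squares. Hence

$$
g^2\unrhd\tfrac12e^2-h^2\unrhd\tfrac12e^2-\rho^2,\qquad 24\rho\unrhd2e^2+2h^2\unrhd g^2 .
$$

The second chain gives $576\rho^2\unrhd24\rho g^2\unrhd g^4$. With $A:=2/\mu$, we also have the identity

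$$
g-Ag^2+\tfrac14A^3g^4=g(1-Ag)^2+Ag^2(1-Ag/2)^2 .
$$

Its right side is $\unrhd0$. Therefore $g\unrhd e^2/\mu-(A+144A^3)\rho^2$. Summing with the weights $y_i$ and using condition 1, we get

$$
f\unrhd\mu\rho-K\rho^2,\qquad K:=(A+144A^3)/\mu. \tag{5.2}
$$

*Combining the estimates.* Choose an integer $M$, depending only on $\mu$, so that $\chi(t):=(1-t/8)^{2M}$ satisfies $Kt\chi(t)\le\mu/2$ on $[0,4]$. The polynomial $\phi(t):=(1-\chi(t))/t$ is positive on $[0,4]$. By the Weierstrass theorem, there is a polynomial $p$, depending only on $\mu$, with $|p^2-\phi|\le\varepsilon':=\mu/80$ on $[0,4]$. We split

$$
f=\chi(\rho)f+\rho\,p(\rho)^2f+\rho\,(\phi-p^2)(\rho)\,f. \tag{5.13}
$$

The matrix of $f$ has norm at most $3$. So $f=f_+-f_-$, where $f_\pm$ are sums of squares of affine functions and $6\unrhd f_++f_-$. Since $\varepsilon'\pm(\phi-p^2)(\rho)\unrhd0$, it follows that

$$
(\phi-p^2)(\rho)\,f\unrhd-\varepsilon'(f_++f_-)\unrhd-6\varepsilon' .
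$$

Apply (5.2) to the first term of the splitting, (5.1) to the second, and the last bound to the third. This gives $f\unrhd\rho\,s(\rho)$, where

$$
s(t):=\mu\chi(t)-Kt\chi(t)+\mu t\,p(t)^2-\varepsilon p(t)^2-6\varepsilon' .
$$

Since $\chi+t\phi=1$, on $[0,4]$ we have

$$
s\ge\mu/2-10\varepsilon'-\varepsilon\max_{[0,4]}p^2 .
$$

Choose $\varepsilon$ so that the last term is at most $\mu/8$. Then $s\ge\mu/4$ on $[0,4]$, and hence $f\unrhd\frac\mu4\rho$.

This proves the membership and the equality $v_k=v(QP)$. An optimal $L$ has $L(f)=0$, so $L(\rho)=0$. Thus its mean is $d^*$ and its covariance is zero. ∎

For $m=2$, Theorem 5.2 gives a single order at which the relaxation is exact for all normalized extended CDT problems with Property $\mathcal N(\mu)$, in all dimensions.
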